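\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ha}{\hookrightarrow}
\newcommand{\nha}{\not\hookrightarrow}
\DeclareMathOperator{\NT}{\mathbf{not}}
\DeclareMathOperator{\Cn}{Cn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{exam}{Example}

\title{Stable Fans and the Truth Values\\ of Collective Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The partial stable models of a normal logic program always exist, depend only on its
attack relation, and obey three-valued truth tables. We prove that for disjunctive
programs no finite number of values suffices. Suppose that a semantics gives every finite
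program without constraints a model, depends only on the collective attack relation,
evaluates conjunction and disjunction in definitions by tables, and lets negation
exchange truth and falsity. Then its values contain every finite Boolean lattice. We
construct such a semantics on a Boolean algebra with one added element. It satisfies
relevance, and yields exactly the partial stable models of normal programs and the
perfect models of stratified ones. Finally, no semantics that satisfies relevance,
admits unfolding and agrees with perfect models can admit the negative reduction of Brass
and Dix.
\end{abstract}

\section*{Introduction}

In Dung's argumentation theory \cite{Dun95}, complete extensions exist even when stable
ones do not. For normal logic programs they give the partial stable models, and with them
the well-founded semantics. Bochman \cite{Boc02} introduced collective argumentation, in
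which sets of arguments attack sets of arguments, in order to carry this theory over to
disjunctive programs. His guide was the principle of partial deduction: the meaning of a
program should depend only on its attack relation. His p-stable models satisfy the
principle, but they need not exist. He left open the treatment of weaker semantics, and
the question of which general principles govern collective argumentation.

Behind this lies an old problem, that of extending the well-founded and partial stable
semantics to disjunctive programs (see \cite{WZ05,KH06}). Przymusinski's partial stable
models \cite{Prz91}, which are also the models of partial equilibrium logic
\cite{COPV07}, keep the three-valued truth tables, but may fail to exist and violate
partial deduction. The static semantics \cite{Prz95,BDP04}, D-WFS \cite{BD99}, WFDS
\cite{WZ05} and the well-founded states of \cite{ADP05,HAB24} always exist, but they are
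sets of formulas or bounds on sets of interpretations, rather than valuations in an
algebra of truth values. As for general limitations, Brass and Dix \cite{BD97} showed
that, for semantics with two-valued models, partial deduction and the elimination of
contradictory rules leave only stable models.

In this paper we determine what truth values are needed to have existence, partial
deduction and truth tables together. Throughout, programs are finite and propositional,
and their rules have nonempty heads. There are three main results.

First, \emph{no finite set of values is enough}, and neither is any chain with minimum
and maximum (Theorem~\ref{thm:lower}). We assume no algebraic laws for the tables, and
nothing about how a disjunctive head is evaluated. Of negation we assume only that it
exchanges truth and falsity. The proof rests on the existence of digraphs with no short
cycles in which every small set of vertices is dominated \cite{AHL15}.

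Second, \emph{with infinitely many values the extension exists}
(Theorem~\ref{thm:main}). Its models arise from objects that we call stable fans. Besides
the three properties above, it satisfies relevance. It gives exactly the partial stable
models of normal programs and the perfect models of stratified programs, its two-valued
models are the stable ones, and inference of literals is $\Pi^p_2$-complete. We know of
no earlier semantics with this combination of properties. We also characterize it by
postulates (Theorem~\ref{thm:char}), and obtain a characterization of p-stable models as
the three-valued case.

Third, of the five program transformations that define D-WFS, our semantics lacks only
negative reduction by a proper disjunction. \emph{This loss cannot be avoided} by any
semantics, truth-functional or not, that admits unfolding, satisfies relevance and agrees
with perfect models (Theorem~\ref{thm:red}).

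Section~1 recalls collective argumentation and proves two lemmas on programs.
Sections~2, 3 and 4 prove the three results in turn.

\section{Collective Argumentation and Disjunctive Programs}

We begin with the notions we need from \cite{Boc02}, restricted to the finite case.

\begin{defn}
A \emph{collective argumentation theory} is a finite set of arguments with a relation
$\ha$ on its subsets, such that $\Gamma\ha\Delta$ is preserved when $\Gamma$ or $\Delta$
is enlarged. It is \emph{affirmative} if $\Gamma\ha\emptyset$ never holds. Put
$\langle\Gamma\rangle=\{\Delta\mid\Gamma\nha\Delta\}$. A pair $\Gamma\subseteq\Delta$ is
\emph{p-stable} if $\Delta$ is maximal in $\langle\Gamma\rangle$ and $\Gamma$ is maximal
in $\langle\Delta\rangle$.
\end{defn}

A \emph{program} $P$ consists of a finite vocabulary $A$ of atoms and a set of rules
\[D\gets B,\NT C\qquad (B,C,D\subseteq A,\ D\neq\emptyset),\]
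where the head $D$ is read as a disjunction and $\NT C=\{\NT c\mid c\in C\}$. It is
\emph{normal} if all heads are singletons. For $X\subseteq A$ we write $\overline X$ for
$A\setminus X$. The \emph{reduct} $P^X$ consists of the rules $D\gets B$ obtained from
the rules of $P$ with $C\cap X=\emptyset$. We denote by $\mu_P(X)$ the set of its minimal
classical models. Thus $M$ is a \emph{stable model} of $P$ if $M\in\mu_P(M)$
\cite{GL91,Prz91}. The following facts will be used without comment: $A$ is a model of
every reduct; every model includes a minimal one; and if $X\subseteq Y$, then every model
of $P^X$ is a model of $P^Y$.

The argumentation theory of $P$ has the arguments $\NT a$, for $a\in A$, and
\[\NT C\ha\NT D\quad\text{iff}\quad P^{\overline C}\models\textstyle\bigvee D.\]
It is affirmative, and the maximal sets in $\langle\NT\overline X\rangle$ are precisely
the sets $\NT\overline M$ with $M\in\mu_P(X)$. Hence two programs with the same
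vocabulary have the same attack relation iff they have the same function $\mu$. Such
programs will be called \emph{equivalent}. A pair $(X,M)$ with $M\in\mu_P(X)$ will be
called a \emph{state} of $P$.

The next lemma says that every affirmative theory comes from a program. We may therefore
work with programs and their states.

\begin{lem}\label{lem:real}
Let $\mu$ assign to every $X\subseteq A$ a nonempty antichain of subsets of $A$. Suppose
that, whenever $X\subseteq Y$, every member of $\mu(X)$ includes a member of $\mu(Y)$.
Then $\mu=\mu_P$ for a program $P$ without positive body atoms, in which every head atom
belongs to a member of some $\mu(Y)$.
\end{lem}

\begin{proof}
Take the rules $D\gets\NT\overline Y$, where $Y\subseteq A$ and $D$ is a minimal set
meeting all members of $\mu(Y)$. Such a rule contributes to $P^X$ iff $X\subseteq Y$, and
then $D$ meets all members of $\mu(X)$. So these members are models of $P^X$. If $N$
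includes no member of $\mu(X)$, then $\overline N$ meets all of them. Hence $\overline N$
includes the head of a rule with $Y=X$, and $N$ is not a model. Since $\mu(X)$ is an
antichain, it is the set of minimal models.
\end{proof}

The \emph{definition} of an atom $c$ in $P$ is the set of all rules of $P$ that have $c$
in the head. A set $R$ of rules is a \emph{plain definition} of $c$ if all its heads are
$\{c\}$ and $c$ does not occur in its bodies. A body $B,\NT C$ \emph{holds} in $(X,M)$ if
$B\subseteq M$ and $C\cap X=\emptyset$. A plain definition $R$ \emph{describes} $c$ in
$P$ if, in every state $(X,M)$ of $P$, we have $c\in M$ iff some body of $R$ holds. Here
$R$ need not be a part of $P$.

\begin{lem}\label{lem:def}
Let $R$ be a plain definition of $c$.
\begin{enumerate}
\item If $c$ occurs in no head and no positive body of $P$, then the states of $P\cup R$
are obtained from the states $(X,M)$ of $P$ by adding $c$ to $M$ when some body of $R$
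holds.
\item If $R$ is the definition of $c$ in $P$, then $R$ describes $c$ in $P$.
\item If $R$ describes $c$ in $P$, then $P$ is equivalent to a program in which the
definition of $c$ is $R$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) A set $N$ is a model of $(P\cup R)^X$ iff $N\setminus\{c\}$ is a model of $P^X$, and
$c\in N$ in case some body of $R$ holds in $(X,N\setminus\{c\})$. The claim follows,
since a body that holds in $(X,M)$ continues to hold when $M$ is enlarged.

(2) If some body of $R$ holds in a state $(X,M)$, then $c\in M$. If none does, then
$M\setminus\{c\}$ is a model of $P^X$, so $c\notin M$ by minimality.

(3) Put $\mu(X)=\{M\setminus\{c\}\mid M\in\mu_P(X)\}$. If $M,M'\in\mu_P(X)$ and
$M\setminus\{c\}\subseteq M'\setminus\{c\}$, then every body of $R$ that holds in $(X,M)$
holds in $(X,M')$. Hence $M\subseteq M'$, and so $M=M'$. Thus $\mu(X)$ is an antichain,
and the other hypotheses of Lemma~\ref{lem:real} are inherited from $\mu_P$. We obtain a
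program $Q$ with $\mu_Q=\mu$ in which $c$ occurs in no head and no positive body. By (1),
$Q\cup R$ has the same states as $P$.
\end{proof}

\section{Truth-Functional Semantics}

We now state what we would like to keep from the partial stable semantics of normal
programs.

\begin{defn}
Let $V$ be a set with two distinct elements $0$ and $1$ and two arbitrary binary
operations $\wedge$ and $\vee$. A \emph{semantics} over $V$ assigns to every program $P$,
with vocabulary $A$, a set $\C S(P)$ of maps $v\colon A\to V$, called the models of $P$
under $\C S$. We consider the following postulates.
\begin{flushleft}
(\textbf{Existence})\quad $\C S(P)\neq\emptyset$ for every $P$.

\medskip
(\textbf{Partial Deduction})\quad If $P$ and $Q$ are equivalent, then $\C S(P)=\C S(Q)$.

\medskip
(\textbf{Truth Tables})\quad If $v\in\C S(P)$, and the definition of $c$ in $P$ is one of
the following, with $a,b,c$ distinct, then $v(c)$ is as shown.
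\end{flushleft}
\begin{center}
\begin{tabular}{ll}
definition of $c$ & $v(c)$\\ \hline
$\emptyset$ & $0$\\
$\{c\gets\}$ & $1$\\
$\{c\gets a,b\}$ & $v(a)\wedge v(b)$\\
$\{c\gets a;\ c\gets b\}$ & $v(a)\vee v(b)$\\
$\{c\gets\NT a\}$ & $1$ if $v(a)=0$, and $0$ if $v(a)=1$
\end{tabular}
\end{center}
\end{defn}

Partial Deduction is the same as invariance under unfolding and the elimination of
tautologies and of nonminimal rules. Indeed, these transformations preserve $\mu_P$, and
they reduce every program to the set of its minimal derivable rules $D\gets\NT C$, that
is, to the list of its minimal attacks \cite{BD97,BD99,SS97}.

The last postulate concerns only atoms with very simple normal definitions. It says
nothing about an atom that occurs in a disjunctive head, or about the negation of a value
other than $0$ and $1$. On normal programs, partial stable models satisfy all three
postulates with three values. Our first theorem shows how much changes when disjunction
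is admitted.

\begin{thm}\label{thm:lower}
If a semantics over $V$ satisfies Existence, Partial Deduction and Truth Tables, then,
for every $k$, the algebra $(V,\wedge,\vee)$ has a subalgebra isomorphic to the lattice
of all subsets of a $k$-element set.
\end{thm}

In particular, $V$ is infinite. It also cannot be a chain, such as $[0,1]$ with minimum
and maximum, or a sublattice of a finite product of chains, since the lattice in the
theorem has order dimension $k$.

The proof has two parts. We show that a model is always assembled from states that
account for each other's assumptions, and then we construct programs for which many such
states are needed.

\subsection{Self-Supporting Sets of States}

For a nonempty set $W$ of states, put
\[L_W=\bigcap\{M\mid (X,M)\in W\},\qquad U_W=\bigcup\{M\mid (X,M)\in W\}.\]

\begin{defn}
A nonempty set $W$ of states is \emph{self-supporting} if $L_W\subseteq X\subseteq U_W$
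for every $(X,M)\in W$.
\end{defn}

So every state of $W$ assumes $\NT a$ if $a$ is false throughout $W$, and none assumes it
if $a$ is true throughout $W$. This is a weak relative of the stable classes of
\cite{BS92} and of the Kripke models of the static semantics \cite{BDP04}.

Fix a program $P$, and let $\Omega$ be the set of its states. For $a\in A$, put
\[|a|=\{(X,M)\in\Omega\mid a\in M\},\qquad |\NT a|=\{(X,M)\in\Omega\mid a\notin X\}.\]
Let $\C L$ be the lattice of all unions of intersections of these sets, including
$\emptyset$ and $\Omega$. For every $z\in\C L$, fix one such expression for $z$, using
the literal $\NT a$ itself when $z=|\NT a|$. Add to $P$ four new atoms
$c_z^1,\dots,c_z^4$, each with the plain definition whose bodies are the intersections in
this expression. Denote the resulting program by $P^*$.

In the next two lemmas, $\C S$ satisfies Partial Deduction and Truth Tables,
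$v\in\C S(P^*)$, and $h(z)=v(c_z^1)$ for $z\in\C L$.

\begin{lem}\label{lem:hom}
The map $h$ is a homomorphism from $(\C L,\cap,\cup)$ to $(V,\wedge,\vee)$. Moreover,
$h(\emptyset)=0$, $h(\Omega)=1$, and $h(|a|)=v(a)$ for all $a\in A$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:def}(1), the states of $P^*$ are the pairs
\[(X',\ M\cup\{c_z^i\mid (X,M)\in z\}),\qquad\text{where } X=X'\cap A,\ (X,M)\in\Omega.\]
By Lemma~\ref{lem:def}(3) and Partial Deduction, $v$ obeys a line of Truth Tables
whenever the definition in that line \emph{describes} $c$ in $P^*$.

Say that the atoms $c_z^i$ stand for $z$, and that $a\in A$ stands for $|a|$. If $c$ and
$c'$ both stand for $z$, choose two of the atoms $c_z^i$, say $d$ and $d'$, distinct from
both. Then $\{c\gets d,d'\}$ describes $c$ and $\{c'\gets d,d'\}$ describes $c'$, so
$v(c)=v(d)\wedge v(d')=v(c')$. Thus every atom standing for $z$ has the value $h(z)$. In
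particular, $v(a)=h(|a|)$.

The atom $c^1_{y\cap z}$ is described by the single body $c_y^2,c_z^3$, which gives
$h(y\cap z)=h(y)\wedge h(z)$. The atom $c^1_{y\cup z}$ is described by the two bodies
$c_y^2$ and $c_z^3$, which gives $h(y\cup z)=h(y)\vee h(z)$. Finally, $c^1_\emptyset$ is
described by the empty definition, and $c^1_\Omega$ by a fact.
\end{proof}

Consequently $H=h(\C L)$ is a finite distributive lattice with bounds $0$ and $1$,
although no laws were assumed for $V$.

\begin{lem}\label{lem:worlds}
There is a self-supporting set $W$ of states of $P$ such that
\begin{enumerate}
\item for every prime filter $J$ of $H$ there is $\omega\in W$ such that, for all
$z\in\C L$, $\omega\in z$ iff $h(z)\in J$;
\item $h(y)=h(z)$ iff $y\cap W=z\cap W$;
\item $L_W=\{a\in A\mid v(a)=1\}$ and $U_W=\{a\in A\mid v(a)\neq0\}$.
\end{enumerate}
\end{lem}

\begin{proof}
If $J$ is a prime filter of $H$, then $h^{-1}(J)$ is a prime filter of $\C L$. It
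contains the intersection $y_J$ of its members, and does not contain the union $z_J$ of
its non-members. So there is a state $\omega_J\in y_J\setminus z_J$, and this state is as
required in (1). Let $W$ consist of one such state for every $J$. Distinct elements of a
distributive lattice are separated by a prime filter, which gives (2). Since $0\neq1$,
the set $W$ is nonempty. Comparing $|a|$ with $\Omega$ and with $\emptyset$ in (2) gives
(3).

Recall that $h(|\NT a|)$ is the value of an atom defined by the body $\NT a$. If
$a\in L_W$, then $v(a)=1$, so $h(|\NT a|)=0$. By (2), $a\in X$ for all $(X,M)\in W$. If
$a\notin U_W$, then $v(a)=0$, so $h(|\NT a|)=1$, and $a\notin X$ for all $(X,M)\in W$.
Hence $W$ is self-supporting.
\end{proof}

\subsection{Programs without Small Self-Supporting Sets}

A normal program always has a self-supporting set of at most two states, given by the two
bounds of its well-founded model. To show that disjunctive programs admit no such bound,
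we use a result of Anbalagan, Huang, Lovett, Norin, Vetta and Wu. They derived it from a
theorem of Haight \cite{Hai73} in additive number theory, in order to obtain lower bounds
for approximate Nash equilibria.

\begin{thm}[{\cite[Theorem 4.4]{AHL15}}]\label{thm:graph}
For every $k\geq1$ there is a finite nonempty digraph that has no directed cycle of
length at most $k$, and in which, for every set $E$ of at most $k$ vertices, some vertex
has an arc to every member of $E$.
\end{thm}

Fix such a digraph, with vertex set $I$. Let $P_k$ be the following program, whose
vocabulary $A$ consists of $w$ and the atoms $p_e,r_e$ for $e\in I$. It uses the
saturation technique of \cite{EG95}.
\begin{align*}
\textstyle\bigvee_{e\in I}p_e&\gets\\
r_d&\gets p_e &&\text{for every arc } d\to e,\\
w&\gets p_e,\NT r_e &&\text{for every } e\in I,\\
a&\gets w &&\text{for every } a\in A\setminus\{w\}.
\end{align*}
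Put $N_e=\{p_e\}\cup\{r_d\mid d\to e\}$. A model of $P_k^X$ contains some $p_e$, and
hence includes $N_e$. If $r_e\notin X$, it must be $A$. If $r_e\in X$, then $N_e$ is
itself a model. The sets $N_e$ are pairwise incomparable proper subsets of $A$, so
\begin{equation}\label{eq:mu}
\mu_{P_k}(X)=\begin{cases}\{N_e\mid r_e\in X\}&\text{if $X$ contains some $r_e$,}\\
\{A\}&\text{otherwise.}\end{cases}
\end{equation}

\begin{lem}\label{lem:many}
Let $W$ be a self-supporting set of states of $P_k$, and let $E$ be the set of vertices
$e$ such that $(X,N_e)\in W$ for some $X$. Then $E$ has more than $k$ elements.
\end{lem}

\begin{proof}
Suppose not, and let $d$ have an arc to every member of $E$. Then $r_d$ belongs to $A$
and to every $N_e$ with $e\in E$, so $r_d\in L_W$. Hence $r_d\in X$ for all $(X,M)\in W$.
By \eqref{eq:mu}, no state of $W$ has $M=A$. Therefore $E\neq\emptyset$ and
$U_W=\bigcup_{e\in E}N_e$.

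Now let $e\in E$, with $(X,N_e)\in W$. By \eqref{eq:mu}, $r_e\in X\subseteq U_W$. So
$r_e\in N_{e'}$ for some $e'\in E$, which means that $e\to e'$. Thus every vertex of $E$
has an arc into $E$, and $E$ contains a directed cycle. Its length is at most $k$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Existence, $P_k^*$ has a model $v$. Take $h$ and $W$ from Lemmas~\ref{lem:hom} and
\ref{lem:worlds}, and $E$ from Lemma~\ref{lem:many}. For $T\subseteq E$, put
\[z_T=|w|\cup\bigcup_{e\in T}|p_e|.\]
This is the set of states whose second component is $A$ or one of the $N_e$ with
$e\in T$. So $T\mapsto z_T$ preserves unions and intersections, and the sets $z_T\cap W$
are pairwise distinct. By Lemmas~\ref{lem:hom} and \ref{lem:worlds}(2), the map
$T\mapsto h(z_T)$ embeds the lattice of subsets of $E$ into $V$. Since $E$ has more than
$k$ elements, the theorem follows.
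\end{proof}

\section{Stable Fans}

Theorem~\ref{thm:lower} tells us that a model must be able to hold many incomparable
states at once. In argumentation terms, a position $\Gamma$ may allow several maximal
sets of arguments. A p-stable pair defends $\Gamma$ against one of them. We will defend
it against the union of a family of them.

\begin{defn}
A \emph{stable fan} is a pair $(\Gamma,\C D)$, where $\C D$ is a nonempty family of
supersets of $\Gamma$, such that every member of $\C D$ is maximal in
$\langle\Gamma\rangle$, and $\Gamma$ is maximal in $\langle\bigcup\C D\rangle$.
\end{defn}

The p-stable pairs are the stable fans with one member. If $\C D$ is as large as
possible, then $\bigcup\C D=\{\alpha\mid\Gamma\nha\Gamma\cup\{\alpha\}\}$ is the set of
arguments that $\Gamma$ does not attack negatively, in the sense of \cite{Boc02}. Attacks
of this kind, which resolve a derived disjunction against one's own assumptions, are also
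used in \cite{YYG00,WZ05}.

Passing to complements, a stable fan of a program $P$ is a pair $(U,\C M)$, where $\C M$
is a nonempty family of subsets of $U$, such that
\[\C M\subseteq\mu_P(U)\quad\text{and}\quad U\in\mu_P(L),\qquad\text{where }
L=\bigcap\C M.\]
The atoms in $L$ are \emph{true} in the fan, and those outside $U$ are \emph{false}.

\begin{exam}
Let $P=\{a\vee b\gets;\ a\gets\NT a;\ b\gets\NT b\}$. Neither $\{a\}$ nor $\{b\}$ includes
a model of its own reduct, so a stable fan must have $U=\{a,b\}$. This set belongs to
$\mu_P(L)$ only for $L=\emptyset$, while $\mu_P(U)=\{\{a\},\{b\}\}$. Hence $P$ has no
p-stable model, and has just one stable fan, with $\C M=\{\{a\},\{b\}\}$. If we add
$c\gets a$ and $c\gets b$, then $c$ is true in the fan, although neither $a$ nor $b$ is.
\end{exam}

The example suggests that the value of an atom should record the members of the fan to
which it belongs. Call a subset of $\NN$ \emph{periodic} if it is a union of residue
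classes modulo some positive integer. Let $\VV$ be the lattice of periodic sets, with a
new least element $0$ added below $\emptyset$. We regard $0$ as having no members. Write
$u=\emptyset$ and $1=\NN$, and put
\[\neg0=1,\qquad\neg1=0,\qquad\neg x=u\ \text{ for all other } x.\]
The subalgebra $\{0,u,1\}$ is Kleene's three-valued logic.

\begin{defn}
For $v\colon A\to\VV$, put $U=\{a\mid v(a)\neq0\}$ and $M_n=\{a\mid n\in v(a)\}$. The map
$v$ is a \emph{fan model} of $P$ if $(U,\{M_n\mid n\in\NN\})$ is a stable fan of $P$. The
set of fan models of $P$ is denoted by $\C F(P)$.
\end{defn}

Every stable fan arises in this way, by listing its members periodically. Its true atoms
are those with value $1$, and its false atoms those with value $0$. We call $a$ a
\emph{consequence} of $P$ if $v(a)=1$ in all fan models, and $\NT a$ a consequence if
$v(a)=0$ in all of them.

A set $K\subseteq A$ is a \emph{splitting set} \cite{LT94} if every rule whose head meets
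$K$ has all its atoms in $K$. These rules form a program $P_K$ with vocabulary $K$. The
following postulate is a version for models of Dix's relevance \cite{Dix95}. It says that
the remaining rules neither create nor destroy models of $P_K$.
\begin{flushleft}
(\textbf{Relevance})\quad If $K$ is a splitting set, then
$\C S(P_K)=\{v|_K\mid v\in\C S(P)\}$.
\end{flushleft}
A program is \emph{stratified} if it has splitting sets
$\emptyset=K_0\subseteq\dots\subseteq K_m=A$ such that all negated atoms of $P_{K_j}$ lie
in $K_{j-1}$, for $1\leq j\leq m$. The perfect models of such a program are its stable
models \cite{Prz91}.

\begin{thm}\label{thm:main}
The semantics $\C F$ satisfies Existence, Partial Deduction, Truth Tables and Relevance.
Moreover,
\begin{enumerate}
\item in a fan model, an atom with a plain definition has the value of the disjunction of
its bodies, computed with $\wedge$, $\vee$ and $\neg$;
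\item the fan models with values in $\{0,1\}$ are the stable models, and those with
values in $\{0,u,1\}$ are the p-stable models;
\item the fan models of a normal program are its partial stable models, so its
consequences are the literals true in its well-founded model;
\item the fan models of a stratified program are its perfect models;
\item deciding whether a literal is a consequence of a program is $\Pi^p_2$-complete.
\end{enumerate}
\end{thm}

\subsection{Existence and Relevance}

We first record the basic facts about splitting, in the form in which we need them.

\begin{lem}\label{lem:split}
Let $K$ be a splitting set of $P$, and let $X\subseteq A$.
\begin{enumerate}
\item If $M\in\mu_P(X)$, then $M\cap K\in\mu_{P_K}(X\cap K)$.
\item If $N$ is a model of $P^X$, $N_0\subseteq N$ and $N_0\in\mu_{P_K}(X\cap K)$, then
there is $M\in\mu_P(X)$ with $M\subseteq N$ and $M\cap K=N_0$.
\end{enumerate}
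\end{lem}

\begin{proof}
The rules outside $P_K$ have heads disjoint from $K$. So if $N$ is a model of $P^X$, and
$N_0\subseteq N\cap K$ is a model of $P_K^{X\cap K}$, then $N_0\cup(N\setminus K)$ is a
model of $P^X$. Taking $N=M$ gives (1). For (2), take a minimal model $M$ inside
$N_0\cup(N\setminus K)$. Then $M\cap K$ is a model of $P_K^{X\cap K}$ included in $N_0$,
so it equals $N_0$.
\end{proof}

The next lemma is the main step. Its proof resembles the alternating fixpoint
construction \cite{VG93}, except that the upper bound is a single minimal model, while
the lower bound is an intersection of minimal models lying inside it.

\begin{lem}\label{lem:extend}
Let $K$ be a splitting set of $P$, and $(U_0,\C M_0)$ a stable fan of $P_K$. Then $P$ has
a stable fan $(U,\C M)$ with $U\cap K=U_0$ and $\{M\cap K\mid M\in\C M\}=\C M_0$.
\end{lem}

\begin{proof}
Let $L_0=\bigcap\C M_0$. Call $U\subseteq A$ a \emph{candidate} if $U\cap K=U_0$ and $U$
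is a model of $P^U$. For a candidate $U$, put
\[\C M(U)=\{M\in\mu_P(U)\mid M\subseteq U,\ M\cap K\in\C M_0\},\qquad
L(U)=\bigcap\C M(U).\]
By Lemma~\ref{lem:split}(2), every member of $\C M_0$ is $M\cap K$ for some
$M\in\C M(U)$. Hence $L(U)\subseteq U$ and $L(U)\cap K=L_0$. Call a candidate $U$
\emph{safe} if it is a model of $P^{L(U)}$.

The set $U_0\cup\overline K$ is a safe candidate. Indeed, it includes the head of every
rule outside $P_K$, and $U_0$ is a model of $P_K^{L_0}$, hence also of $P_K^{U_0}$. Let
$U$ be a minimal safe candidate. By Lemma~\ref{lem:split}(2), there is
\[U'\in\mu_P(L(U))\quad\text{with}\quad U'\subseteq U,\quad U'\cap K=U_0.\]
We show that $U'$ is a safe candidate.

Since $L(U)\subseteq U$, the set $U'$ is a model of $P^U$. It includes the members of
$\C M_0$, so by Lemma~\ref{lem:split}(2) it includes a member of $\C M(U)$. Hence
$L(U)\subseteq U'$. Therefore $U'$ is a model of $P^{U'}$, and so a candidate.

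Since $U'\subseteq U$, every $M'\in\C M(U')$ is a model of $P^U$. By
Lemma~\ref{lem:split}(2), with $N_0=M'\cap K$, it includes a member of $\C M(U)$. Hence
$L(U)\subseteq L(U')$. Therefore $U'$ is a model of $P^{L(U')}$, and so it is safe.

By minimality, $U'=U$. Thus $U\in\mu_P(L(U))$, and $(U,\C M(U))$ is the required fan.
\end{proof}

For $K=\emptyset$, the program $P_K$ is empty and has the stable fan
$(\emptyset,\{\emptyset\})$. So every program has a stable fan. By Lemma~\ref{lem:real},
the same holds for every finite affirmative collective argumentation theory.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence has just been shown. Partial Deduction holds because stable fans are defined in
terms of $\mu_P$.

Consider Relevance. By Lemma~\ref{lem:split}(1), the restriction to $K$ of a fan model of
$P$ is a fan model of $P_K$. Conversely, let $v_0\in\C F(P_K)$ have the fan
$(U_0,\C M_0)$, and extend this fan to $(U,\C M)$ by Lemma~\ref{lem:extend}. For
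$N\in\C M_0$, the set of those $n$ for which $\{a\in K\mid n\in v_0(a)\}=N$ is nonempty
and periodic. Divide it into nonempty periodic sets $I_M$, one for every $M\in\C M$ with
$M\cap K=N$. Put $v(a)=0$ for $a\notin U$, and $v(a)=\bigcup\{I_M\mid a\in M\in\C M\}$
for $a\in U$. Then $v$ extends $v_0$, and its fan is $(U,\C M)$.

(1) Let $v$ be a fan model, and give $\NT a$ the value $\neg v(a)$. By the definition of
$\neg$, the value of a literal differs from $0$ iff the literal holds in the state
$(L,U)$, and it contains $n$ iff the literal holds in the state $(U,M_n)$. The tests
`$x\neq0$' and `$n\in x$' turn $\wedge$ and $\vee$ into classical conjunction and
disjunction, and together they determine $x$. So (1) follows from
Lemma~\ref{lem:def}(2), applied to these states. Truth Tables is a special case.

(2) The values lie in $\{0,u,1\}$ iff $\C M=\{L\}$, and in $\{0,1\}$ iff $\C M=\{U\}$.

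(3) Every reduct $P^X$ of a normal program has a least model $\gamma(X)$. So its stable
fans are the pairs $(U,\{L\})$ with $L\subseteq U$, $L=\gamma(U)$ and $U=\gamma(L)$.
These are its partial stable models, of which the well-founded model is the least
informative \cite{Prz91,VG93}.

(4) Let $(U,\C M)$ be a stable fan. We show that $L\cap K_j=U\cap K_j$ by induction on
$j$. If this holds for $j-1$, then the reducts of $P_{K_j}$ by $L\cap K_j$ and by
$U\cap K_j$ coincide. For $M\in\C M$, the sets $M\cap K_j\subseteq U\cap K_j$ are both
minimal models of this reduct, by Lemma~\ref{lem:split}(1). So they are equal, as
required. Hence $L=U$, and the claim follows from (2).

(5) A stable fan remains one, with the same $L$, if we keep one member of $\C M$ and, for
each atom outside $L$, one member omitting it. So to refute a consequence it is enough to
guess a fan with at most $|A|+1$ members, and to check minimality with an NP oracle. For
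programs without negation, (4) says that the consequences are the literals true in all
minimal models. Deciding this is $\Pi^p_2$-hard \cite{EG95}.
\end{proof}

We can now see that each postulate is needed in Theorem~\ref{thm:lower}, since any two of
them can be satisfied with three values. The p-stable models satisfy Partial Deduction
and Truth Tables. Replacing every intermediate value by $u$ in the fan models preserves
Existence and Partial Deduction. Finally, we may shift each disjunctive rule into normal
rules and take the partial stable models of the result. This satisfies Existence and
Truth Tables, because shifting leaves plain definitions unchanged.

\subsection{A Characterization}

The algebra $\VV$ shares two further features with Kleene's logic: a conjunction is false
only if a conjunct is false, and negation does not distinguish between intermediate
values.
\begin{flushleft}
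(\textbf{Primeness})\quad If $x\wedge y=0$, then $x=0$ or $y=0$.

\medskip
(\textbf{Uniform Negation})\quad There is a value $u\notin\{0,1\}$ such that $v(c)=u$
whenever $v\in\C S(P)$, the definition of $c$ in $P$ is $\{c\gets\NT a\}$ with $a\neq c$,
and $v(a)\notin\{0,1\}$.
\end{flushleft}
We will also use the following special case of Relevance.
\begin{flushleft}
(\textbf{Extension})\quad Every model of $P$ extends to a model of any program obtained
from $P$ by adding plain definitions of new atoms in terms of the old ones.
\end{flushleft}

The semantics $\C F$ has these properties, by Theorem~\ref{thm:main}. Conversely, they
force stable fans, whatever the set of values may be.

\begin{thm}\label{thm:char}
Let $\C S$ be a semantics over $V$ that satisfies Partial Deduction, Truth Tables,
Extension, Primeness and Uniform Negation.
\begin{enumerate}
\item For every $v\in\C S(P)$, there is a stable fan of $P$ whose true atoms are those
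with value $1$ and whose false atoms are those with value $0$.
\item If $V=\VV$ and $u=\emptyset$, then $\C S(P)\subseteq\C F(P)$ for every $P$. Thus
$\C F$ is the greatest such semantics.
\end{enumerate}
\end{thm}

\begin{proof}
Extend $v$ to a model of $P^*$, and take $h$ and $W$ from Lemmas~\ref{lem:hom} and
\ref{lem:worlds}. Put $L=L_W$ and $U=U_W$. By Lemma~\ref{lem:worlds}(3), these are the
sets of atoms of $P$ with value $1$ and with nonzero value. If $L=U$, then
$W=\{(U,U)\}$, so $U$ is a stable model and both claims hold.

Otherwise, choose $b\in U\setminus L$ and put $z=|\NT b|$. For all $a\in U\setminus L$ we
have $h(|\NT a|)=u=h(z)$, and hence $|\NT a|\cap W=z\cap W$. Since $W$ is
self-supporting, it follows that $X=L$ in the states of $W\cap z$, and $X=U$ in those of
$W\setminus z$. The latter set is nonempty, because $u\neq1$.

(1) By Primeness, $h(z\cap\bigcap_{a\in U}|a|)\neq0$. So $W\cap z$ contains a state with
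$M=U$, and therefore $U\in\mu_P(L)$. Every state of $W\cap z$ has $M\in\mu_P(L)$ and
$M\subseteq U$, and hence $M=U$. Consequently the family
$\C M=\{M\mid(U,M)\in W\setminus z\}$ has intersection $L$, and $(U,\C M)$ is a stable
fan.

(2) For $n\in\NN$, the set $J=\{x\in H\mid n\in x\}$ is a prime filter of $H$. The state
given for it by Lemma~\ref{lem:worlds}(1) has second component
$M_n=\{a\in A\mid n\in v(a)\}$, and it lies outside $z$, since $u\notin J$. So
$M_n\in\C M$. As $\bigcap_nM_n=L$, the pair $(U,\{M_n\mid n\in\NN\})$ is a stable fan.
\end{proof}

The p-stable models satisfy Extension, by Relevance for $\C F$ together with parts (1)
and (2) of Theorem~\ref{thm:main}. It follows that they form the greatest three-valued
semantics with Kleene's tables that satisfies Partial Deduction and Extension. This
justifies Bochman's modification \cite{Boc98,Boc02} of Przymusinski's models: under these
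postulates, no further three-valued model can be admitted.

\section{Negative Reduction}

Brass and Dix \cite{BD99} define D-WFS by five transformations. Three of them make up
Partial Deduction. The first of these, \emph{unfolding}, replaces a rule
$D\gets b,B,\NT C$ by all rules
\[D\cup(D'\setminus\{b\})\gets B,B',\NT C,\NT C'\]
such that $D'\gets B',\NT C'$ is in the program and $b\in D'$. The remaining two
transformations change the attack relation.

\begin{defn}
\emph{Positive reduction} deletes $\NT c$ from a body if $c$ occurs in no head.
\emph{Negative reduction} deletes a rule whose body includes $\NT D$ if the program
contains the fact $D\gets$.
\end{defn}

Fan models are invariant under positive reduction. Indeed, $c\notin U$ in any stable fan
of either program, and the two programs have the same reducts by sets omitting $c$. They
are also invariant under negative reduction by an atomic fact $a\gets$. Here $a\in L$ in
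any stable fan of either program, and the reducts by sets containing $a$ are the same.

What remains is negative reduction by a proper disjunction. The next theorem shows that
it has to be given up. It concerns an arbitrary assignment of a set $\Cn(P)$ of atomic
consequences to each program, so it makes no assumption about models or truth values.

\begin{thm}\label{thm:red}
No assignment $\Cn$ has all of the following properties:
\begin{enumerate}
\item it is invariant under unfolding and negative reduction;
\item $\Cn(P)\cap K=\Cn(P_K)$ for every splitting set $K$ of $P$;
\item if $P$ is stratified, then $\Cn(P)$ is the intersection of its perfect models.
\end{enumerate}
\end{thm}

\begin{proof}
Consider the programs
\begin{align*}
P&=\{a\vee b\gets;\quad c\vee d\gets;\quad d\gets a,\NT b;\quad d\gets b,\NT a\},\\
Q&=\{a\vee b\gets;\quad c\vee d\gets;\quad b\gets c,\NT b;\quad a\gets c,\NT a\},\\
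R&=\{a\vee b\gets;\quad c\vee d\gets;\quad b\vee d\gets\NT b;\quad a\vee d\gets\NT a\}.
\end{align*}
Unfolding $c$ in the last two rules of $Q$ gives $R$. In $P$, unfolding $a$ replaces the
third rule by $b\vee d\gets\NT b$. Unfolding $b$ then replaces the fourth rule by
$a\vee d\gets\NT a$ and $d\gets\NT a,\NT b$. Negative reduction by $a\vee b$ deletes the
latter rule, and we again have $R$. So $\Cn(P)=\Cn(Q)$.

The program $P$ is stratified, with perfect models $\{a,d\}$ and $\{b,d\}$. Hence
$d\in\Cn(Q)$. But $\{c,d\}$ is a splitting set of $Q$, so $d$ is a consequence of the
single fact $c\vee d\gets$. This contradicts (3).
\end{proof}

Thus no strengthening of D-WFS that keeps its transformations and relevance can agree
with the perfect model semantics. The atomic consequences under $\C F$ satisfy every
condition of the theorem except invariance under negative reduction.

\section{Conclusions}

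For finite disjunctive programs without constraints, the collective attack relation does
support a semantics that always has a model, is truth-functional and relevant, and agrees
with the accepted semantics of both normal and stratified programs. Two things have to be
given up for it: a finite set of truth values, and negative reduction by disjunctions.
Theorems~\ref{thm:lower} and \ref{thm:red} show that both losses are necessary.

Unlike the well-founded semantics, the semantics $\C F$ is not cumulative. The program
$\{a\vee b\gets;\ a\gets\NT c;\ c\gets a\}$ has only one stable fan, in which $a$ and $c$
are true, but adding the fact $c$ creates the stable model $\{b,c\}$. We do not know
whether some selection of fan models restores cumulativity while keeping the other
properties. We also leave open how fast the number of values required by
Theorem~\ref{thm:lower} must grow with the number of atoms.

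\begin{thebibliography}{99}

\bibitem{ADP05} J.~Alc\^antara, C.~V. Dam\'asio and L.~M. Pereira. A well-founded
semantics with disjunction. In \emph{Proc. ICLP}, 2005.

\bibitem{AHL15} Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta and H.~Wu. Large
supports are required for well-supported Nash equilibria. In \emph{Proc. APPROX/RANDOM},
2015. arXiv:1504.03602.

\bibitem{BS92} C.~Baral and V.~S. Subrahmanian. Stable and extension class theory for
logic programs and default logics. \emph{J. Automated Reasoning}, 8, 1992.

\bibitem{Boc98} A.~Bochman. A logical foundation for logic programming I, II.
\emph{J. Logic Programming}, 35, 1998.

\bibitem{Boc02} A.~Bochman. Collective argumentation. arXiv:cs/0207030, 2002.

\bibitem{BD97} S.~Brass and J.~Dix. Characterizations of the disjunctive stable semantics
by partial evaluation. \emph{J. Logic Programming}, 32, 1997.

\bibitem{BD99} S.~Brass and J.~Dix. Semantics of (disjunctive) logic programs based on
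partial evaluation. \emph{J. Logic Programming}, 40, 1999.

\bibitem{BDP04} S.~Brass, J.~Dix and T.~C. Przymusinski. Super logic programs.
\emph{ACM Trans. Computational Logic}, 5, 2004.

\bibitem{COPV07} P.~Cabalar, S.~Odintsov, D.~Pearce and A.~Valverde. Partial equilibrium
logic. \emph{Annals of Mathematics and Artificial Intelligence}, 50, 2007.

\bibitem{Dix95} J.~Dix. A classification theory of semantics of normal logic programs:
II. Weak properties. \emph{Fundamenta Informaticae}, 22, 1995.

\bibitem{Dun95} P.~M. Dung. On the acceptability of arguments and its fundamental role in
nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial
Intelligence}, 77, 1995.

\bibitem{EG95} T.~Eiter and G.~Gottlob. On the computational cost of disjunctive logic
programming: propositional case. \emph{Annals of Mathematics and Artificial
Intelligence}, 15, 1995.

\bibitem{GL91} M.~Gelfond and V.~Lifschitz. Classical negation in logic programs and
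disjunctive databases. \emph{New Generation Computing}, 9, 1991.

\bibitem{Hai73} J.~Haight. Difference covers which have small $k$-sums for any $k$.
\emph{Mathematika}, 20, 1973.

\bibitem{HAB24} J.~Heyninck, O.~Arieli and B.~Bogaerts. Non-deterministic approximation
fixpoint theory and its application in disjunctive logic programming. \emph{Artificial
Intelligence}, 331, 2024. arXiv:2211.17262.

\bibitem{KH06} M.~Knorr and P.~Hitzler. A comparison of disjunctive well-founded
semantics. Technical report, AIFB, University of Karlsruhe, 2006.

\bibitem{LT94} V.~Lifschitz and H.~Turner. Splitting a logic program. In \emph{Proc.
ICLP}, 1994.

\bibitem{Prz91} T.~C. Przymusinski. Stable semantics for disjunctive programs. \emph{New
Generation Computing}, 9, 1991.

\bibitem{Prz95} T.~C. Przymusinski. Static semantics for normal and disjunctive logic
programs. \emph{Annals of Mathematics and Artificial Intelligence}, 14, 1995.

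\bibitem{SS97} C.~Sakama and H.~Seki. Partial deduction in disjunctive logic programming.
\emph{J. Logic Programming}, 32, 1997.

\bibitem{VG93} A.~Van Gelder. The alternating fixpoint of logic programs with negation.
\emph{J. Computer and System Sciences}, 47, 1993.

\bibitem{WZ05} K.~Wang and L.~Zhou. Comparisons and computation of well-founded semantics
for disjunctive logic programs. \emph{ACM Trans. Computational Logic}, 6, 2005.

\bibitem{YYG00} J.-H. You, L.~Y. Yuan and R.~Goebel. An abductive approach to disjunctive
logic programming. \emph{J. Logic Programming}, 44, 2000.

\end{thebibliography}

\end{document}
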